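# Timing from a Menu: How Many Delays Does an Agent Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that pays for observations must decide how long to wait before the next one, and a fine clock gives it a very large number $K$ of delays to choose from. We ask how many of these can be deleted before the environment is known. For timing-as-an-action MDPs with $S$ states, we give one fixed menu of $\mathrm{poly}(S)\log K$ delays that reproduces the discounted state-action occupancy of every policy exactly, with at most twice as many observations. The factor two is a sharp threshold. If observations may grow by a factor $\alpha\in(1,2)$, the best menu has $\exp((2-\alpha+o(1))\sqrt{S\log S})$ delays in its densest doubling of time. For non-integer $\alpha>2$, it has $\tilde\Theta(S^{1/(\lfloor\alpha\rfloor-1)})$. Computation has the same threshold. With $K$ written in binary, matching the optimal value takes polynomial time when observations are half price, and is NP-hard for any smaller constant price reduction.

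## 1 INTRODUCTION

Clinics do not offer every follow-up interval. A patient is told to return in two weeks, three months or a year, and seldom in 137 days. The same short list serves diseases with very different dynamics. When the ideal interval is missing, the doctor can see the patient early and decide what to do next, at the price of an additional visit.

Zhou et al. (2024) model such decisions with the *timing-as-an-action* Markov decision process (MDP). At each visit the agent pays a cost, sees the state, and commits to an action for a delay $k\le K$. They point out that $K$ is typically large, since it comes from discretizing time, and they address the statistical consequences by sharing one transition model across delays. Their planner still enumerates all $K$ delays.

One way to shorten the list is to concatenate delays. If every $k\le K$ is a sum of at most $h$ listed delays, then any policy can be copied with $h$ times as many visits. Such a list needs $\Omega(K^{1/h})$ entries. But concatenation does not use the fact that the extra visits reveal the state.

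In this work, we show that this information replaces $K^{1/h}$ by $\log K$, with no loss of reward and no assumption on the dynamics. We then determine how the required number of delays per doubling of time depends on the number of states $S$ and on the factor $\alpha$ by which visits may grow.

| Visit factor | Delays in the densest doubling |
|---|---|
| $\alpha=1$ | unbounded (every delay is needed) |
| $1<\alpha<2$ | $\exp\big((2-\alpha+o(1))\sqrt{S\log S}\big)$ |
| $\alpha=2$ | $S^{\Theta(1)}$ |
| $h<\alpha<h+1$, integer $h\ge2$ | $\tilde\Theta(S^{1/(h-1)})$ |

It follows that the schedule $1,2,4,8,\dots$ costs a factor $\Theta(\log S)$ in visits, however fine the clock. We also show that planning passes from NP-hard to polynomial time exactly at $\alpha=2$.

## 2 DELAY MENUS

**Timing-as-an-action MDP** We use the model of Zhou et al. (2024). Each of finitely many actions $a$ has a one-step transition matrix $P_a$ and a reward vector $R_a$ with entries in $[0,1]$. The discount factor is $\gamma\in[0,1)$. At a visit, the agent observes the state, pays $C\ge0$, and chooses an action and a delay $k\in[K]=\{1,\dots,K\}$. The action is repeated for $k$ unobserved steps, after which the next visit takes place.

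Fix a start state and a policy $\pi$. Let $\nu^\pi(s,a)$ be the expected discounted number of steps spent in state $s$ under action $a$. Let $N^\pi=\mathbb E\sum_i\gamma^{t_i}$, where $t_0=0,t_1,\dots$ are the visit times. This is how we count visits throughout. The value of $\pi$ is
$$V^\pi_C=\langle R,\nu^\pi\rangle-CN^\pi .$$
We write $V^*_{\mathcal K,C}$ for the vector of optimal values when delays are restricted to $\mathcal K$.

**Menus** A *menu* is a set $\mathcal D$ of positive integers containing $1$, and $\mathcal D_K=\mathcal D\cap[K]$. Its *width* is $\sup_i|\mathcal D\cap[2^i,2^{i+1})|$. A menu of width $m$ has $|\mathcal D_K|\le m(1+\log_2K)$.

**Definition 1 (Sufficient menu).** *A menu $\mathcal D$ is $\alpha$-sufficient for $(S,K)$ if*
$$V^*_{\mathcal D_K,\,C/\alpha}\ \ge\ V^*_{[K],\,C}$$
*in every MDP with at most $S$ states, for all $\gamma$ and $C$. It is $\alpha$-sufficient for $S$ if this holds for every $K$. The least width of such a menu is $m(S,\alpha)$.*

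The menu is thus chosen from $S$ and $\alpha$ alone, while the policy that uses it may depend on the MDP. Vector inequalities are entrywise, and logarithms are natural unless marked. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log S$ and constants depending on $\alpha$, but nothing depending on $K$ or $\gamma$.

## 3 RELATED WORK

Planning with costly observations has a long history (e.g., Hansen, 1994). The models closest to that of Zhou et al. (2024) are self-triggered MDPs (Huang and Zhu, 2021) and the observation cost model of Reisinger and Tam (2022). Kapoor and Nair (2025) bound the loss from capping the time between observations, and Watson et al. (2026) study learning to wait. We know of no earlier bounds on the size of a lossless menu, beyond those that additive bases give by concatenation (Rohrbach, 1937).

Deep RL methods often choose repetition lengths from a hand-picked set (Lakshminarayanan et al., 2017; Sharma et al., 2017). Theory has concentrated on the loss from one fixed length (Metelli et al., 2020; Kalyanakrishnan et al., 2021; Zhong, 2026), which depends on the regularity of the environment. We instead allow more visits and require zero loss, in the spirit of resource augmentation (Sleator and Tarjan, 1985).

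That a chain with few states cannot keep precise time underlies the steepest-increase theorem for phase-type densities (Yao, 2002) and the stability lemmas of horizon-free RL (Li et al., 2021; Zhang et al., 2022). Those results concern continuous time or cumulative counts. We must control the state at a single discrete time, where periodicity matters.

Several of our tools are borrowed. Cycles of prime lengths and Landau's function are familiar from unary automata (Stockmeyer and Meyer, 1973; Chrobak, 1986). Using entropy to prove approximate shift invariance is in the spirit of Benjamini et al. (2015). The set-doubling step in Appendix A.4 adapts the cube argument of Babai and Szemerédi (1984).

## 4 METHODS

### 4.1 Bellman Backup on a Menu

Let $W_a=(I-\gamma P_a)^{-1}R_a$ be the reward from holding $a$ forever. The vector $V^*_{\mathcal K,C}$ is the fixed point of the monotone contraction
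$$V\mapsto\max_{a,\;k\in\mathcal K}\big\{-C+W_a+(\gamma P_a)^k(V-W_a)\big\}.\tag{1}$$
This form reduces sufficiency to a question about a single Markov chain. For a stochastic matrix $P$ and a real vector $f$, put
$$\phi(k)=\max_x\,(P^kf-f)(x).$$
The function $\phi$ is nonnegative and subadditive. Call $\mathcal D$ *$\alpha$-norming for $S$* if, for every $P$ on at most $S$ states, every $f$ and every $K$,
$$\max_{k\le K}\phi(k)\le\alpha\max_{d\in\mathcal D_K}\phi(d).\tag{2}$$

**Lemma 1.** *A menu that is $\alpha$-norming for $S+1$ is $\alpha$-sufficient for $S$.*

Inequality (2) is homogeneous. An approximation error that is a small fraction of its left side can therefore be absorbed into $\alpha$, instead of accumulating over the horizon. This is what allows exact guarantees.

### 4.2 Menu Constructions

**Block menus** For an integer $L\ge1$ and a power of two $w\ge4$, let
$$\mathcal D(w,L)=[2wL]\ \cup\ \{u2^i+v:\ w\le u<2w,\ i\ge0,\ 0\le v<L\}.$$
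These are floating-point numbers, each followed by a block of consecutive integers. The width is $O(wL)$. Informally, a first delay approximates the magnitude of the desired delay. The resulting observation shows which approximate cycle the chain has entered, and a short second delay corrects the phase on that cycle. Skipping the second visit requires getting the phase right on many cycles at once, and hence much longer blocks.

**Random menus** For non-integer $\alpha>2$, we use a coarse grid for the first delay and a random set for the next $\lfloor\alpha\rfloor-1$. Seen from a typical state, roughly a $1/S$ fraction of all moderate timing errors turn out to be harmless. The later delays therefore need to offer only about $S$ different sums. Appendix A.4 gives the construction.

### 4.3 Analysis

Proofs are in Appendix A, except for Proposition 1, which is proved in Section 5.

**Theorem 1.** *Fix $\alpha>1$ and let $h=\lfloor\alpha\rfloor$. As $S\to\infty$:*

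*(a) If $\alpha<2$, then $m(S,\alpha)=\exp\big((2-\alpha+o(1))\sqrt{S\log S}\big)$.*

*(b) There is a block menu of width $O(S^{25})$ that is $2$-sufficient for $S$.*

*(c) If $\alpha\ge2$, then $m(S,\alpha)=\tilde\Omega(S^{1/(h-1)})$. If $\alpha$ is also not an integer, then $m(S,\alpha)=\tilde\Theta(S^{1/(h-1)})$.*

We have not optimized the exponent in (b). By (c), any fixed slack above two brings it down to one. The next result shows that both the extra visits and the factor $\log K$ are necessary.

**Proposition 1.** *If $\mathcal D$ is $\alpha$-sufficient for $(2,K)$, then $|\mathcal D_K|\ge\log K/\log\lceil5\alpha\rceil$. If $\alpha=1$, then $\mathcal D_K=[K]$.*

Definition 1 compares only optimal values, so it might seem to let savings on visits make up for worse outcomes. In fact the outcomes can be kept identical.

**Corollary 1.** *Let $\mathcal D$ be $\alpha$-sufficient for $(S,K)$. Fix an MDP with at most $S$ states and a start state. For every policy $\pi$ with delays in $[K]$, there is a stationary randomized policy $\pi'$ with delays in $\mathcal D_K$ such that $\nu^{\pi'}=\nu^\pi$ and $N^{\pi'}\le\alpha N^\pi$.*

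**Corollary 2.** *For $S\ge3$, the powers of two are $O(\log S)$-sufficient for $S$. They are not $\alpha$-sufficient for any $\alpha<\lfloor\log_2(S-1)\rfloor$.*

Finally, define *$\alpha$-planning* as follows. The input is a rational MDP with a start state and a tolerance $\varepsilon>0$, with all numbers, including $K$ and $\gamma$, written in binary. The output is a deterministic stationary policy $\pi$ with $V^\pi_{C/\alpha}\ge V^*_{[K],C}-\varepsilon$ at the start state. Enumerating the delays in (1) takes exponential time.

**Theorem 2.** *$2$-planning can be solved in polynomial time. For every fixed $\alpha\in[1,2)$, $\alpha$-planning is NP-hard, even with two actions and constant $\varepsilon$.*

## 5 ENVIRONMENTS

We report no simulations. Our lower bounds come from two environments that can be analyzed by hand.

**Tracking Environment** There are two states and two actions, and the reward is $1$ when they match. The state flips with probability $(1-\gamma)/2$ at each step, whatever the action. Put $W=1/(2(1-\gamma^2))$ and $u_d=1-\gamma^d$. Playing the observed state for $d$ steps earns
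$$\sum_{j<d}\gamma^j\,\frac{1+\gamma^j}{2}=\frac{u_d}{2(1-\gamma)}+Wu_d(2-u_d).$$
By symmetry,
$$V^*_{\mathcal K,C}=\frac1{2(1-\gamma)}+2W-\min_{d\in\mathcal K}\Big(Wu_d+\frac C{u_d}\Big).$$
Given $k\le K$, take $C=Wu_k^2$ and let $\gamma\to1$. Sufficiency forces some $d\in\mathcal D_K$ to satisfy $d/k+k/(\alpha d)\le2$. For $\alpha=1$ this means $d=k$. In general it gives $k/(2\alpha)\le d\le2k$. These intervals are disjoint as $k$ runs over the powers of $\lceil5\alpha\rceil$, which proves Proposition 1.

**Carousel Environment** There are $n$ cycles of lengths $p_1,\dots,p_n$, with nonempty target sets $G_i\subseteq\mathbb Z_{p_i}$. Each non-target position is one state. Each target position is split into two *gates*, labeled $0$ and $1$. The actions are $a\in\{0,1\}$.

- At a gate labeled $1-a$, action $a$ earns $1$ and moves to position $1$ of a uniformly random cycle.
- Everywhere else, action $a$ earns $0$ and advances one position.
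- Whenever action $a$ moves to a target position, it enters the gate labeled $a$.

There are $\sum_i(p_i+|G_i|)$ states, and the start state is a gate. To earn a reward, the agent must visit at a gate and switch actions. It must then choose a delay before seeing which cycle comes next.

Fix a menu $\mathcal D$ and integers $K,h\ge1$. Let $\lambda_i(u)$ be the least number of elements of $\mathcal D_K$, with repetition, whose sum moves position $u$ into $G_i$, capped at $h$.

**Lemma 2.** *Suppose that $1+\frac1n\sum_i\lambda_i(t)\ge\beta>\alpha$ for all $t\in\mathcal D_K$. Let $C=(1+\alpha/\beta)/2<1$, and take $\gamma$ with $h(1-\gamma^K)\le(\beta/\alpha-1)/2$. Then $V^*_{\mathcal D_K,C/\alpha}\le0$ at every gate.*

In contrast, suppose some $k\le K$ has $k\bmod p_i\in G_i$ for every $i$. Alternating actions with delay $k$ then earns a reward at every visit. So for any $C<1$,
$$V^*_{[K],C}\ge1-C>0\quad\text{at every gate.}\tag{3}$$

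## 6 DISCUSSION

Once twice as many visits are acceptable, doubling the resolution of the clock adds a number of delays that depends only on $S$. The menu is fixed in advance, so any learner can use it, including the model-free and timing-naive learners of Zhou et al. (2024).

The results have limits. Theorem 1 does not determine the exponent of $S$ at integer $\alpha$. Width measures the densest doubling, and we do not claim that every doubling must be that dense. The constants are also too large to recommend these particular menus to a clinic. Since the carousel relies on periodicity, much smaller menus may suffice for chains sampled from continuous time.

## A Proofs for Sections 4 and 5

### A.1 Proof of Lemma 1

Let $V=V^*_{\mathcal D_K,C/\alpha}$ and fix $a$. Extend $\gamma P_a$ to a stochastic matrix $P$ by adding an absorbing state. Let $f=V-W_a$, extended by $0$ there. By (1), $\phi(d)\le C/\alpha$ for $d\in\mathcal D_K$. By (2), $\phi(k)\le C$ for all $k\le K$, that is,
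$$V\ge-C+W_a+(\gamma P_a)^k(V-W_a).$$
So $V$ dominates its own backup for $([K],C)$. Iterating that backup gives $V\ge V^*_{[K],C}$. □

### A.2 Harmless timing errors

This subsection supplies the tools for proving (2). Fix $\mathcal D$, $K$, $f$, and a stochastic matrix $P$ on at most $S$ states, where $S\ge2$. We may assume that the left side of (2) is positive, and we rescale it to $1$. Let it be attained at delay $k$ and state $s$. Put $c=\max_{d\in\mathcal D_K}\phi(d)$. The goal is to show $c\ge1/\alpha$, which is immediate if $k\in\mathcal D$.

**A supermartingale** Write $f_n=P^nf$. For $0\le i\le n\le k$,
$$f_n-f_i=P^i(f_{n-i}-f)\le\phi(n-i)\le1.\tag{4}$$
We have no corresponding lower bound, so we center $f_n$ by its running average. Let
$$\bar f_n=\frac1{n+1}\sum_{i=0}^nf_i,\qquad z_n=1+\bar f_n-f_n .$$
By (4), $z_n\ge0$ for $n\le k$, and for $1\le n\le k$,
$$Pz_{n-1}-z_n=\frac{\sum_{i=1}^n(f_i-f)}{n(n+1)}\le\frac1{n+1},\qquad \bar f_n-\bar f_{n-1}=\frac{f_n-\bar f_{n-1}}{n+1}\le\frac1{n+1}.\tag{5}$$
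Also $z_k(s)\le1$, because $f_i(s)\le f(s)+1=f_k(s)$ for $i\le k$.

Let $J=\lceil k/2\rceil$ and run the chain $X_0=s,X_1,\dots,X_{J-1}$. For $0\le j<J$, set
$$Z(j,x)=z_{k-j}(x)+1-j/J,\qquad F(j,x)=\frac1{1+Z(j,x)}.$$
Since $k-j+1\ge J$, (5) shows that $Z(j,X_j)$ is a nonnegative supermartingale with initial value at most $2$. By convexity, $F(j,X_j)$ is a submartingale with values in $(0,1]$.

**The size of a timing error** Let $U$ be uniform on $\{0,\dots,J-1\}$, independently of the path, and put $Y_i=X_{(U+i)\bmod J}$. All $Y_i$ have the same law $\mu$, and we ignore states with $\mu(x)=0$. Let $\rho_x$ be the law of $U$ given $Y_0=x$. Define $\Phi_x:\mathbb Z_J\to\mathbb R^2$ by
$$\Phi_x(j)=\rho_x(j)\,\big(1,\;F(j,x)\big).$$
Let $(T\Phi)(j)=\Phi(j+1)$ be the cyclic shift, and let $\|\cdot\|$ be the entrywise $\ell_1$ norm. For an integer $n$, define
$$|n|_x=\|T^n\Phi_x-\Phi_x\|.$$
This quantity is symmetric and subadditive in $n$, and is at most $4$.

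**Lemma 3 (Counting visits).** *Let $t\in\mathcal D$ with $k/2\le t\le k$. Suppose that, for each $x$, $k-t$ equals an integer $\Delta(x)\ge0$ plus a sum of $\sigma(x)$ elements of $\mathcal D$. Then*
$$1\le c\,\big(1+\mathbb E\sigma(Y_0)\big)+\frac{6(k-t)}k+3\big(\mathbb E|\Delta(Y_0)|_{Y_0}\big)^{1/3}.$$

*Proof.* Write $\Delta=\Delta(Y_0)$. Since $U\le t$,
$$1=f_k(s)-f(s)\le c+f_k(s)-f_t(s)=c+\mathbb E\,(f_{k-U}-f_{t-U})(Y_0).$$
By (4) and subadditivity, $(f_{k-U-\Delta}-f_{t-U})(Y_0)\le c\,\sigma(Y_0)$. It remains to bound the mean of $\Xi=(f_{k-U}-f_{k-U-\Delta})(Y_0)$, which is always at most $1$.

The event $U+k-t\ge J$ has probability at most $2(k-t)/k$. On this event set $\xi=0$. Off it, set
$$Z=Z(U,Y_0),\qquad Z'=Z(U+\Delta,Y_0),\qquad \xi=\min\{1,(Z'-Z)_+\},$$
and let $F,F'$ be the corresponding values of $F$. Since $f_n=1+\bar f_n-z_n$, (5) gives $\Xi\le Z'-Z+2\Delta/J$ off the event. Therefore $\mathbb E\,\Xi\le\mathbb E\xi+6(k-t)/k$.

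When $\xi>0$, we have $F-F'\ge\frac1{1+Z}-\frac1{1+Z+\xi}\ge\xi/(2+Z)^2$. Hence
$$\xi\le\xi^{1/3}\le(2+Z)^{2/3}|F-F'|^{1/3}.$$
Moreover, for every $x$ and $n$, with indices modulo $J$,
$$\sum_j\rho_x(j)|F(j,x)-F(j+n,x)|\le|n|_x ,$$
as is seen by adding and subtracting $\rho_x(j+n)F(j+n,x)$. Since $\mathbb EZ(U,Y_0)\le2$, Hölder's inequality gives $\mathbb E\xi\le4^{2/3}(\mathbb E|\Delta|_{Y_0})^{1/3}$. □

**Lemma 4 (Shifts along the path).** *There is an absolute constant $c_0$ such that, for every integer $b\ge0$,*
$$\mathbb E\|\Phi_{Y_0}-T^b\Phi_{Y_b}\|\le\omega(b):=c_0\sqrt{\log S}\;(b/k)^{1/3}.$$

*Proof.* The cases $b=0$ and $b\ge J$ are trivial, so let $u=b/J\in(0,1)$. The pair $((U+b)\bmod J,\,Y_b)$ has the law of $(U,Y_0)$. Thus the law of $U$ given $Y_b=y$ is $T^b\rho_y$, and the mutual informations $I(U;Y_b)$ and $I(U;Y_0)$ are equal. The chain rule then gives
$$I(U;Y_0\mid Y_b)=I(U;Y_b\mid Y_0)=:\iota .$$
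Let $\chi=\mathbf 1\{U+b\ge J\}$. Given $\chi=0$ and $Y_0$, the state $Y_b$ has law $P^b(Y_0,\cdot)$ whatever the value of $U$. Hence
$$\iota\le H(\chi)+I(U;Y_b\mid Y_0,\chi)\le u\log(e/u)+u\log S.$$

Let $\rho_{xy}$ be the law of $U$ given $(Y_0,Y_b)=(x,y)$. Then
$$\|\Phi_x-T^b\Phi_y\|\le2\|\rho_x-\rho_{xy}\|+2\|\rho_{xy}-T^b\rho_y\|+\sum_j\rho_{xy}(j)|F(j,x)-F(j+b,y)|.$$
By the inequalities of Pinsker and Jensen, each of the first two norms on the right has mean at most $\sqrt{2\iota}$.

The last term has mean $\mathbb E|F_U-F_{U+b}|$, where $F_j=F(j,X_j)$ with indices modulo $J$. For $j+b<J$, the submartingale property gives
$$\mathbb E(F_{j+b}-F_j)^2\le\mathbb EF_{j+b}^2-\mathbb EF_j^2.$$
These bounds sum to at most $b$, and each of the other $b$ indices contributes at most $1$. So the mean of the last term is at most $\sqrt{2u}$. The lemma follows from $u\log(eS/u)=O(u^{2/3}\log S)$ and $u\le2b/k$. □

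**Lemma 5 (Approximate periods).** *There are positive integers $q(x)$, whose distinct values sum to at most $S$, with the following property. For real $D\ge0$, let*
$$e_D(x)=\max\{|n|_x:\ 0\le n\le D,\ q(x)\mid n\}.$$
*Then $\mathbb E\,e_D(Y_0)=O\big(S^5(D/k)^{1/3}\big)$.*

*Proof.* Fix $b\ge1$. The edge weights $\Pr(Y_0=x,Y_b=y)$ form a circulation, so they decompose into at most $S^2$ weighted simple cycles, loops included. Each $x$ therefore lies on a simple cycle $\Gamma_{x,b}$ whose edges all have weight at least $\mu(x)/S^2$. By Lemma 4,
$$\sum_{(y,y')\in\Gamma_{x,b}}\|\Phi_y-T^b\Phi_{y'}\|\le S^2\omega(b)/\mu(x).\tag{6}$$
Let $q_{x,b}\le S$ be the length of this cycle. Going around it with the triangle inequality gives
$$|q_{x,b}\,b|_x\le S^2\omega(b)/\mu(x).\tag{7}$$

Now process the states in decreasing order of $\mu$. Keep $\Gamma_{x,1}$ if it is vertex-disjoint from all cycles kept so far. Every $\Gamma_{x,1}$ then meets a kept cycle $\Gamma_{x',1}$ with $\mu(x')\ge\mu(x)$, say at $y$. Let $q(x)$ be the length of that kept cycle. The kept cycles are disjoint, so the distinct values of $q$ sum to at most $S$. If $y$ is $i$ steps after $x$ on $\Gamma_{x,1}$, then (6), applied to both cycles, gives
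$$|q(x)|_x\le2\|\Phi_x-T^i\Phi_y\|+|q(x)|_y\le3S^2\omega(1)/\mu(x).\tag{8}$$

Let $0<n\le D$ be a multiple of $q=q(x)$. Run through the numbers $b=q2^l\le D$, $l\ge0$, in decreasing order. At each one, subtract from the remainder as many copies of $q_{x,b}\,b$ as possible. The remainder is below $2Sb$ before this step and below $Sb$ after it, so at most $2S$ copies are used. The final remainder consists of fewer than $S$ copies of $q$. By (7), (8) and subadditivity,
$$\mu(x)\,|n|_x\le2S^3\sum_{l:\,q2^l\le D}\omega(q2^l)+3S^3\omega(1)=O\big(S^3\omega(D)\big).$$
Maximize over $n$ and sum over $x$. □

**Lemma 6 (Many harmless errors).** *Fix an integer $B\ge1$ and $\epsilon\in(0,1)$. Call $x$ dense if there is a set $A_x\subseteq\{0,\dots,B-1\}$ of size at least $\epsilon B/S$ with $|i-i'|_x\le2\omega(B)/\epsilon$ for all $i,i'\in A_x$. Then $Y_0$ is dense with probability at least $1-2\epsilon$.*

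*Proof.* Call an index $0\le i<B$ *close* if $\|\Phi_{Y_0}-T^i\Phi_{Y_i}\|\le\omega(B)/\epsilon$. By Lemma 4 and Markov's inequality, the expected number of indices that are not close is at most $\epsilon B$. Two close indices with $Y_i=Y_{i'}=x$ satisfy $|i-i'|_x\le2\omega(B)/\epsilon$. A state that is not dense therefore occupies fewer than $\epsilon B/S$ close indices. So the expected number of $i<B$ with $Y_i$ not dense is at most $2\epsilon B$. Each $Y_i$ has law $\mu$, which finishes the proof. □

### A.3 Upper bounds in Theorem 1(a) and (b)

By Lemma 1 it suffices to construct norming menus. Replacing $S$ by $S+1$ does not affect the stated bounds.

Use $\mathcal D(w,L)$. We may assume $k>2wL$. Rounding $k-L$ down to the form $u2^i$ with $w\le u<2w$ loses at most $k/w$. So the menu contains a block of $L$ consecutive integers in $[k-2k/w,\,k]$.

For $t$ in this block, let $r(x)=(k-t)\bmod q(x)$ and $\Delta(x)=k-t-r(x)$. Take $w=\Theta(S^{24})$ with a large enough absolute constant. Then $r(x)$ is either zero or in the menu. By Lemma 5 with $D=2k/w$, the last two terms in Lemma 3 total at most
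$$12/w+O(S^{5/3}w^{-1/9})\le1/(2S).$$
Hence
$$1-\frac1{2S}\le c\,\Big(2-\Pr\big(q(Y_0)\text{ divides }k-t\big)\Big).$$
For $\alpha\le2$, this gives $c\ge1/\alpha$ provided that some $t$ in the block makes the probability at least $\eta:=2-\alpha+1/S$.

**Part (b)** Take $L=S$. Some value $q\le S$ of $q(Y_0)$ has probability at least $1/S$, and the block contains a $t\equiv k\pmod q$. The width is $O(S^{25})$.

**Part (a)** Let $S$ be large enough that $\eta\le1$. Let $\Lambda(S)$ be the largest least common multiple of positive integers with sum at most $S$. Landau (1903) proved that $\log\Lambda(S)\sim\sqrt{S\log S}$.

Let $L_0$ be the least common multiple of the following numbers:

- the values of $q$ that are at least $S^{0.6}$, of which there are at most $S^{0.4}$;
- all prime powers $p^j\le S$ with $p\le S^{0.3}$.

Then $L_0\le S^{S^{0.4}+S^{0.3}}$. A value of $q$ that does not divide $L_0$ is below $S^{0.6}$. It therefore has exactly one prime factor $p>S^{0.3}$, counted with multiplicity, and it divides $L_0p$. The distinct primes arising this way sum to at most $S$, so their product is at most $\Lambda(S)$.

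Give each such prime a mass, namely the probability that $q(Y_0)$ gives rise to it. Sort the primes by decreasing ratio of mass to $\log p$. Take the shortest prefix that carries at least an $\eta$ fraction of $\sum\log p$. This prefix carries at least an $\eta$ fraction of the mass, and its product $\Pi$ is at most $S\Lambda(S)^\eta$. So $q(Y_0)$ divides $L_0\Pi$ with probability at least $\eta$. Choose
$$L=\big\lceil S^{S^{0.4}+S^{0.3}+1}\Lambda(S)^\eta\big\rceil=\exp\big((2-\alpha+o(1))\sqrt{S\log S}\big),$$
which depends only on $S$ and $\alpha$. The block then contains a $t\equiv k\pmod{L_0\Pi}$. □

### A.4 Upper bound in Theorem 1(c)

Let $\ell=h-1\ge1$, and fix $\epsilon>0$ with $6\epsilon^{1/3}<1-h/\alpha$. We take $S$ large in terms of $\alpha$. All $o(1)$ terms are uniform in $P$, $f$ and $K$.

**Construction** We add delays for each scale $\kappa=2^i$. If $\kappa<\log^6S$, add every integer in $[\kappa,2\kappa)$. Otherwise set
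$$D=\lceil\kappa/S^{18}\rceil,\qquad B=\lfloor\kappa/\log^6S\rfloor,\qquad r=\lceil19\log_{3/2}S\rceil,\qquad M=(2r+1)B.$$
Then $1\le D\le B$ and $M=\Theta(\kappa/\log^5S)$.

For $q\le S$, let $\mathcal C_q$ be the set of multiples of $q$ in $[0,D)$. Let
$$\mathcal R=\{uD+v:\ 0\le u\le2S^{18},\ 0\le v<S\},$$
with $u,v$ integers. Dividing by $D$, and then dividing the remainder by $q$, writes each integer $n\in[0,2\kappa]$ as
$$n=n^\circ+n',\qquad n^\circ\in\mathcal R,\quad n'\in\mathcal C_q.\tag{9}$$
A *box* is a set of size at least $\epsilon B/(2S)$ of the form
$$H=\underbrace{\mathcal C_q+\dots+\mathcal C_q}_{r+1}+\{0,b_1\}+\dots+\{0,b_r\},\qquad q\le S,\quad b_j\in\mathcal R\cap[0,B).$$
Every box lies in $[0,M)$. The number of pairs $(H,n^\circ)$ with $H$ a box and $n^\circ\in\mathcal R$ is $\exp(O(\log^2S))$, whatever the scale.

We claim that there is a set $\mathcal B\subseteq\{0,\dots,M-1\}$ of size $\tilde O(S^{1/\ell})$ such that every such pair admits a solution of
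$$n^\circ\equiv\tau+a_1+\dots+a_\ell\pmod M,\qquad\tau\in H,\quad a_j\in\mathcal B.\tag{10}$$
Draw $\ell$ lists, each of $\lceil(4S(2r+1)/\epsilon)^{1/\ell}\rceil$ independent uniform residues modulo $M$. The sums that take one entry from each list are uniform and pairwise independent. For a fixed pair, the expected number of them in $n^\circ-H$ is at least $2$. By Chebyshev's inequality, there is none with probability at most $1/2$. A union bound shows that $O(\log^2S)$ independent repetitions serve all pairs with positive probability. This proves the claim.

Add to the menu:

- the multiples of $M$ in $[\kappa/2,2\kappa)$;
- the numbers $a+uM$ with $a\in\mathcal B$ and $1\le u\le2\ell+2$.

Each doubling receives delays from $O_\ell(1)$ scales, so the width is $\tilde O(S^{1/\ell})$.

**Each dense state has a harmless box** Let $k\in[\kappa,2\kappa)$ with $\kappa\ge\log^6S$. Put $e(x)=e_{D-1}(x)$, so that $\mathbb Ee(Y_0)=O(1/S)$ by Lemma 5. Let $x$ be dense in the sense of Lemma 6, and let $q=q(x)$.

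Start with $Q=\mathcal C_q$, which has size at least $\kappa/S^{19}$. Suppose that $|Q|<|A_x|/2$. For independent uniform $i,i'\in A_x$,
$$\mathbb E\,|Q\cap(Q+i-i')|\le|Q|^2/|A_x|<|Q|/2.$$
So for some $b=|i-i'|$, replacing $Q$ by $Q+\{0,b\}$ multiplies its size by at least $3/2$. Since $|A_x|\le\kappa$, we reach $|Q|\ge|A_x|/2$ within $r$ steps. Pad the chosen numbers with zeros to obtain $b_1,\dots,b_r$.

By (9), the box $H_x$ with generators $b_1^\circ,\dots,b_r^\circ$ contains $Q$, so it has the required size. Each generator satisfies $|b_j^\circ|_x\le2\omega(B)/\epsilon+e(x)$. Hence
$$|\tau|_x\le(2r+1)e(x)+2r\,\omega(B)/\epsilon\qquad\text{for all }\tau\in H_x.\tag{11}$$

**Choosing the delays** Let $t$ be the multiple of $M$ for which $n=k-t$ lies in $[(2\ell+2)M,(2\ell+3)M)$. For large $S$, we have $t\ge k/2$, so $t$ is in the menu.

For dense $x$, decompose $n$ by (9) with $q=q(x)$, and solve (10) with $H=H_x$. Then
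$$n^\circ-\tau-\sum_ja_j=uM\qquad\text{with }\ell<u\le2\ell+2.$$
Distribute these $u$ copies of $M$ among the $a_j$, giving at least one to each. This writes $k-t$ as a sum of $\ell$ menu delays plus $\Delta(x)=\tau+n'\ge0$. For the other states, take $\sigma(x)=0$ and $\Delta(x)=k-t$.

Since $\omega(B)=O(\log^{-3/2}S)$, Lemma 6 and (11) give
$$\mathbb E|\Delta(Y_0)|_{Y_0}\le8\epsilon+(2r+2)\,\mathbb Ee(Y_0)+2r\,\omega(B)/\epsilon=8\epsilon+o(1).$$
Lemma 3 now yields $1\le hc+6\epsilon^{1/3}+o(1)$. So $c\ge1/\alpha$ for large $S$, and Lemma 1 applies. □

### A.5 Proof of Lemma 2 and the lower bounds in Theorem 1

*Proof of Lemma 2.* Let $v=-\lambda_i(u)/\beta$ at position $u$ of cycle $i$. Then $-h/\beta\le v\le0$, and $v=0$ at the gates. Consider a decision with delay $t\in\mathcal D_K$. Only its first step can earn a reward.

- If it earns none, then $v$ rises by at most $1/\beta$, because $\lambda_i(u)\le1+\lambda_i(u+t)$.
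- If it earns one, then the decision starts at a gate. The reward plus the expected next value of $v$ is at most $1-(\beta-1)/\beta=1/\beta$.

Discounting the next value adds at most $h(1-\gamma^K)/\beta$. The total gain is therefore at most $\frac1{2\beta}+\frac1{2\alpha}=C/\alpha$. So $v$ dominates its own backup, and $V^*_{\mathcal D_K,C/\alpha}\le v$. □

**Counting** Let $\mathcal D$ be $\alpha$-sufficient for $S$. Take distinct primes $p_1,\dots,p_n$ with $\sum_i(p_i+1)\le S$. Put
$$K=\prod_ip_i,\qquad N=|\mathcal D_K|,\qquad\eta=(h+1-\alpha)/h>0.$$
For $k\le K$, consider the carousel with $G_i=\{k\bmod p_i\}$. By Lemma 2 and (3), some $t\in\mathcal D_K$ has $\frac1n\sum_i\lambda_i(t)\le\alpha-1$. At least $\eta n$ indices then have $\lambda_i(t)\le h-1$.

For each such index, $(k-t)\bmod p_i$ belongs to a set of at most $(N+1)^{h-1}$ residues that does not depend on $k$. For uniform $k\in[K]$, the residues of $k$ are independent and uniform. A union bound over $t$ and over the set of indices gives
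$$1\le N\,2^n\min\Big\{1,\ \frac{(N+1)^{h-1}}{\min_ip_i}\Big\}^{\eta n}.\tag{12}$$

**Part (a)** Here $h=1$ and $\eta=2-\alpha$. Fix $\delta\in(0,1)$, put $y=(1-\delta)\sqrt{S\log S}$, and use all primes in $[y/\log y,\,y]$. By the prime number theorem, $n\sim y/\log y$ and $\sum_ip_i\sim y^2/(2\log y)\sim(1-\delta)^2S$. So the choice is admissible for large $S$. Now (12) gives $\log N\ge(2-\alpha-o(1))y$. The width is at least $N/(1+\log_2K)$, and $\log K=O(y)$. Letting $\delta\to0$ proves the lower bound.

**Part (c)** Use $n=\lceil\log S\rceil$ primes in $[S/(4n),\,S/(2n)]$. Either $N>S$, or $N2^n\le e^{2n}$. In the second case, (12) gives $(N+1)^{h-1}\ge e^{-2/\eta}S/(4n)$. Since $\log K=O(\log^2S)$, the width is $\tilde\Omega(S^{1/(h-1)})$ in both cases. □

### A.6 Proofs of Corollary 1 and Corollary 2

*Proof of Corollary 1.* View action-delay pairs as actions, and discounting as termination. The pairs $(\nu,N)$ attainable with delays in $\mathcal D_K$ are a linear image of the polytope of occupation measures. Every point of that polytope is attained by a stationary randomized policy (Puterman, 1994, Section 6.9).

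Suppose that this compact convex set misses the ray $\{(\nu^\pi,n):n\le\alpha N^\pi\}$. Strict separation gives a real reward function $R$ and a number $c\ge0$ such that
$$\langle R,\nu\rangle-cN<\langle R,\nu^\pi\rangle-\alpha cN^\pi$$
for every attainable $(\nu,N)$. Every $\nu$ has total mass $1/(1-\gamma)$, so we may shift $R$ and rescale $(R,c)$ to put $R$ in $[0,1]$. This contradicts sufficiency with $C=\alpha c$. □

*Proof of Corollary 2.* Each delay in the $2$-norming block menu of Appendix A.3 is a sum of $O(\log S)$ powers of two. By subadditivity of $\phi$, the powers of two are $O(\log S)$-norming, and Lemma 1 applies.

For the lower bound, let $j=\lfloor\log_2(S-1)\rfloor$ and $K=2^j-1$. Take one cycle of length $2^j$ with target $K$. A sum of powers of two that is congruent to $K$ modulo $2^j$ has at least $j$ terms. Apply Lemma 2 with $h=\beta=j$, together with (3). □

### A.7 Proof of Theorem 2

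**Algorithm** Take the block menu of Theorem 1(b), for which $|\mathcal D_K|=\mathrm{poly}(S)\log(2K)$. Compute each $W_a$ exactly. For $d\in\mathcal D_K$, compute $(\gamma P_a)^d$ by repeated squaring, rounding the entries of each product down to multiples of $\zeta$. The results are nonnegative and have row sums at most $\gamma$. By induction, their error in the maximum row-sum norm is at most $(d-1)S\zeta$.

Substitute these matrices in (1), with cost $C/2$. True values are at most $(1+C)/(1-\gamma)$ in absolute value. By contraction, the substitution changes the value of each stationary policy by at most
$$KS\zeta(2+C)/(1-\gamma)^2.$$
Polynomially many bits of precision make this at most $\varepsilon/2$. Solve the rounded problem by linear programming. Its optimal policy $\pi$ satisfies
$$V^\pi_{C/2}\ge V^*_{\mathcal D_K,C/2}-\varepsilon\ge V^*_{[K],C}-\varepsilon.$$
The same rounding evaluates any given deterministic stationary policy, with arbitrary delays in $[K]$, to any required precision in polynomial time.

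**Hardness** Increasing $\alpha$ makes the problem easier, so we may assume that $\alpha$ is rational. Fix a rational $\eta\in(0,2-\alpha)$. We use the following consequence of the PCP and parallel repetition theorems (Arora et al., 1998; Raz, 1998). For some constant alphabet $\{0,\dots,\Sigma-1\}$, given constraints that each involve two distinct variables, it is NP-hard to distinguish two cases: all constraints can be satisfied, or no assignment satisfies more than an $\eta$ fraction of them. We may assume that each constraint is satisfiable on its own.

Give each variable $v$ a distinct prime $p_v\ge\Sigma$ of polynomial size, and let $K=\prod_vp_v$. For a constraint on $(v,v')$, add a carousel cycle of length $p_vp_{v'}$. Its targets are the positions whose residues modulo $p_v$ and $p_{v'}$ form a satisfying pair of labels. Take $\mathcal D_K=[K]$, $h=1$ and $\beta=2-\eta$. Choose $C$ and a rational $\gamma=1-\Theta(1/K)$ as in Lemma 2. This MDP has polynomial description length.

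If all constraints can be satisfied, the Chinese remainder theorem and (3) give $V^*_{[K],C}\ge1-C$. In the other case, each delay hits the targets of at most an $\eta$ fraction of the cycles. Lemma 2 then shows that every policy has $V^\pi_{C/\alpha}\le0$. So solving $\alpha$-planning with $\varepsilon=(1-C)/2$, and evaluating the resulting policy to within $\varepsilon/3$, distinguishes the two cases. □
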